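\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CGW}{\mathsf{CGW}}
\newcommand{\CCOT}{\mathsf{CCOT}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Aco}{\mathsf{A}^{\mathrm{co}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\SC}{\mathsf{S}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\define}[1]{\textbf{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ov}{Ov}
\DeclareMathOperator{\Aff}{Aff}
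\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Rm}{Rm}

\title{Piecewise Rigidity and the Fisher--Rao Limit\\ of the Conic Gromov--Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conic Gromov--Wasserstein (CGW) distance depends on a length scale $\delta$, and it recovers the Gromov--Wasserstein distance as $\delta\to\infty$. We determine the opposite, Fisher--Rao, limit. For densities on Euclidean space, the normalized CGW problem converges as $\delta\to0$ to a multi-body registration problem, in which the measures are cut into countably many pieces that move rigidly and independently. Its co-optimal transport relaxation has the same limit. These results follow from rigidity theorems for matchings that have no regularity and preserve only a small fraction of all distances. In $\R^d$, the pairs whose distance is preserved up to an error $t$ lie, apart from a set of measure $8\varepsilon$, within at most $1/\varepsilon$ pieces that are rigid up to $C\varepsilon^{-20}t$. For closed real-analytic Riemannian manifolds we prove a dichotomy. Either the universal covers are isometric, and the preserved distances are accounted for by local isometries, or every matching preserves only a polynomially small fraction of the distances. Finally, we find the exact order of the CGW affinity between Euclidean densities of different dimensions: it is $\sqrt\delta$, $\delta\log(1/\delta)$ or $\delta$, according as the dimensions differ by one, two or more.
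\end{abstract}

\section{Introduction}

The Wasserstein--Fisher--Rao metric of unbalanced optimal transport~\cite{CPSV,LMS} is named for its two limits. It depends on a length scale $\delta$, and it degenerates to the Wasserstein distance for large $\delta$ and to the Fisher--Rao (Hellinger) distance for small $\delta$. Its counterpart for measures on distinct metric spaces is the \emph{conic Gromov--Wasserstein distance} of S\'ejourn\'e, Vialard and Peyr\'e~\cite{SVP}. Antony Oliver, Hartman and Needham~\cite{AHN} rewrote this distance in terms of semi-couplings, and showed that it recovers M\'emoli's Gromov--Wasserstein (GW) distance~\cite{Memoli} as $\delta\to\infty$. This paper concerns the other end of the scale. It is the regime in which CGW differs most from GW, and in which the robustness bounds of~\cite{AHN}, being proportional to $\delta$, are strongest.

To describe the problem, let $(X,\dist_X,\mu)$ and $(Y,\dist_Y,\nu)$ be metric measure spaces. The formulation of~\cite{AHN} reads
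\begin{equation}\label{eq:cgw}
\frac{\CGW_\delta^2}{4\delta^2}=\mu(X)^2+\nu(Y)^2-2\A_\delta,\qquad
\A_\delta=\sup_\eta\iint\Omega\Big(\frac{|\dist_X(x,x')-\dist_Y(y,y')|}{2\delta}\Big)\dd\eta\dd\eta .
\end{equation}
Here $\Omega$ is a decaying profile such as $e^{-s^2}$, and $\eta=\sqrt{\gamma_0\gamma_1}$ ranges over geometric means of semi-couplings. For small $\delta$, the \emph{affinity} $\A_\delta$ essentially counts the pairs of points whose distance is preserved up to $\delta$. The size of the error on the other pairs does not matter.

In the Wasserstein--Fisher--Rao setting, letting $\delta\to0$ simply forbids mass to move. In \eqref{eq:cgw} there is no ambient space and any motion is allowed, so the limit depends on a geometric question:
\begin{center}
\emph{What is the structure of a measurable matching that preserves one percent of all distances?}
\end{center}

Classical rigidity theorems assume much more. The Myers--Steenrod theorem~\cite{MS} requires all distances to be preserved. The stability estimates of John~\cite{John} and of Friesecke, James and M\"uller~\cite{FJM} assume that the map has a derivative which is close to a rotation. The closest analogue of our conclusion is the piecewise rigidity theorem of Chambolle, Giacomini and Ponsiglione~\cite{CGP}, which concerns SBV maps whose approximate gradient is a rotation almost everywhere. The closest analogues of our hypothesis are discrete and concern exact distances. They include the rigidity theory of complete bipartite frameworks~\cite{BR}, the existence of rigid parts in dense planar frameworks~\cite{RS}, and the counting of congruent pairs through rigid motions~\cite{ES,GK}. Within the GW literature, the metric and statistical properties of robust and partial distances are studied in~\cite{Chhoa,GNG}. We are not aware of an earlier answer to the question above, or of an earlier identification of the small-scale limit of CGW.

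The rest of the paper is organized as follows.

\smallskip
\noindent{\bf Section \ref{sec:background}} fixes notation and reduces the study of small $\delta$ to the question above.

\smallskip
\noindent{\bf Section \ref{sec:euclid}} answers it in Euclidean space.
\begin{itemize}[leftmargin=*]
\item {\bf Piecewise Rigidity.} Theorem \ref{thm:euclid} shows that nearly all approximately preserved distances come from a bounded number of approximately rigid pieces. The error is linear in the tolerance and polynomial in the neglected mass, with an exponent independent of the dimension.
\item {\bf Transitivity.} The mechanism is Lemma \ref{lem:trans}: for measures with densities, the relation ``the distance is preserved'' is almost transitive.
\end{itemize}

\noindent{\bf Section \ref{sec:riem}} treats closed Riemannian manifolds.
\begin{itemize}[leftmargin=*]
\item {\bf A Theorema Egregium for Matchings.} If the curvature tensors agree nowhere, then $\A_\delta\le C\delta^a$ for some $a>0$ (Theorem \ref{thm:riem}). No assumption is made on cut loci.
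\item {\bf Dichotomy.} For real-analytic manifolds, $\A_\delta$ stays bounded below if the universal covers are isometric, and decays polynomially otherwise. In the first case we again obtain a quantitative structure theorem.
\end{itemize}

\noindent{\bf Section \ref{sec:limit}} identifies the limit.
\begin{itemize}[leftmargin=*]
\item {\bf The Fisher--Rao Limit.} For densities on $\R^d$, or on simply connected analytic manifolds, Theorem \ref{thm:limit} gives
\[
\lim_{\delta\to0}\A_\delta=\max\sum_j\Big(\int\sqrt{\mathrm d(T_j)_\#\mu_j\dd\nu_j}\Big)^2,
\]
where the $T_j$ are isometries, $\sum_j\mu_j\le\mu$ and $\sum_j\nu_j\le\nu$. Thus CGW interpolates between GW and multi-body rigid registration, and it selects the number of bodies by itself.
\item {\bf Connection to CCOT.} The algorithm of~\cite{AHN} computes a relaxation of CGW, the conic co-optimal transport (CCOT) distance. The two are shown there to agree under a positive-definiteness hypothesis (see also~\cite{SVP,Vayer}), and agreement is observed numerically for point clouds. We prove that they have the same Fisher--Rao limit, without that hypothesis.
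\end{itemize}

\noindent{\bf Section \ref{sec:dim}} gives matching upper and lower bounds for Euclidean spaces of different dimensions (Theorem \ref{thm:dim}). These rates are sharp. The exponents in Sections \ref{sec:euclid}--\ref{sec:limit} are not claimed to be optimal.

\section{Background on Conic Transport Metrics}\label{sec:background}

\subsection{Notation}
\begin{itemize}[leftmargin=*]
\item $X$ and $Y$ are compact metric spaces with finite nonzero Borel measures $\mu$ and $\nu$. Points of $X\times Y$ are written $z=(x,y)$, $z'=(x',y')$, and so on.
\item For finite measures $\alpha,\beta\ll\gamma$, we put $\sqrt{\alpha\beta}=\big(\frac{\mathrm d\alpha}{\mathrm d\gamma}\frac{\mathrm d\beta}{\mathrm d\gamma}\big)^{1/2}\gamma$. Its total mass is the \define{Hellinger affinity} $\Aff(\alpha,\beta)$.
\item For $t\ge0$, the set of \define{$t$-preserved pairs} is
\[
G_t=\{(z,z'):|\dist_X(x,x')-\dist_Y(y,y')|\le t\}.
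\]
\item Lebesgue measure and Riemannian volume are denoted by $\vol$. A measure on $X\times Y$ is \define{$L$-regular} if its mass is at most $1$ and both of its marginals are at most $L\vol$. We always take $L\ge1$.
\end{itemize}

\begin{convention}
The profile $\Omega:[0,\infty)\to[0,1]$ is continuous, non-increasing and integrable, and $\Omega(0)=1$. This covers the two standard choices $\cos(\min(s,\pi/2))$ and $e^{-s^2}$.
\end{convention}

\subsection{Semi-Couplings and Overlaps}

\begin{mydef}[Overlap]
A \define{semi-coupling} is a pair $(\gamma_0,\gamma_1)$ of measures on $X\times Y$ such that $\gamma_0$ has first marginal $\mu$ and $\gamma_1$ has second marginal $\nu$. An \define{overlap} is a positive measure $\eta$ with $\eta\le\sqrt{\gamma_0\gamma_1}$ for some semi-coupling. The set of overlaps is denoted $\Ov(\mu,\nu)$.
\end{mydef}

Let $I_\delta(\eta,\eta')=\iint\Omega(|\dist_X-\dist_Y|/2\delta)\dd\eta\dd\eta'$. With suprema taken over overlaps, put
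\[
\A_\delta=\sup_\eta I_\delta(\eta,\eta),\qquad \Aco_\delta=\sup_{\eta,\eta'}I_\delta(\eta,\eta'),\qquad \PP_t=\sup_\eta\,(\eta\otimes\eta)(G_t).
\]
By~\cite[Sections 3.2 and 5.2]{AHN}, $\CGW_\delta$ is given by \eqref{eq:cgw}, and $\CCOT_\delta$ is given by the same formula with $\Aco_\delta$ in place of $\A_\delta$. The reader may take these formulas as definitions. Multiplying $\mu$ and $\nu$ by constants $r$ and $s$ multiplies all overlaps by $\sqrt{rs}$. We therefore assume from now on that $\mu$ and $\nu$ are probability measures.

\begin{lemma}\label{lem:overlap}
\begin{enumerate}[leftmargin=*]
\item $\Ov(\mu,\nu)$ is convex and weakly compact. It contains every measure whose marginals are at most $\mu$ and $\nu$.
\item Every overlap satisfies $\int|f(x)g(y)|\dd\eta\le\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}$.
\item If $\mu,\nu\le L\vol$ and $0<\varepsilon<1$, then every overlap $\eta$ has an $(L/\varepsilon)$-regular restriction $\tilde\eta$ such that $\eta\otimes\eta-\tilde\eta\otimes\tilde\eta$ has mass at most $4\varepsilon$.
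\end{enumerate}
\end{lemma}

\begin{proof}
The condition $\eta\le\sqrt{\gamma_0\gamma_1}$ is equivalent to
\begin{equation}\label{eq:linear}
2\eta\le s\gamma_0+s^{-1}\gamma_1\qquad\text{for all }s>0,
\end{equation}
which is linear and weakly closed in $(\eta,\gamma_0,\gamma_1)$. This gives convexity and compactness. If $\eta$ has marginals $\eta_X\le\mu$ and $\eta_Y\le\nu$, take $\gamma_0=\eta+(\mu-\eta_X)\otimes\nu$ and $\gamma_1=\eta+\mu\otimes(\nu-\eta_Y)$.

Part 2 is the Cauchy--Schwarz inequality. In the setting of part 3, it shows that $\eta$ has mass at most $1$ and that each marginal has a density $h$ with $\int h^2\dd\vol\le L$. The set where one of these two densities exceeds $L/\varepsilon$ thus has $\eta$-measure at most $2\varepsilon$. Restrict $\eta$ to its complement.
\end{proof}

If $\bar\eta=(\eta+\eta')/2$, then $\eta\otimes\eta'\le4\,\bar\eta\otimes\bar\eta$. Writing $\Omega(u)=\int\mathbf 1_{\{u\le s\}}\dd(-\Omega)(s)$, we obtain, for every $s_0>0$,
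\begin{equation}\label{eq:layer}
\Omega(s_0)\PP_{2\delta s_0}\le\A_\delta\le\Aco_\delta\le4\int_0^\infty\PP_{2\delta s}\dd(-\Omega)(s).
\end{equation}
Note that $\int(1+s)\dd(-\Omega)(s)=1+\int\Omega<\infty$.

\subsection{Variational Convergence}

The suprema defining $\A_\delta$ and $\Aco_\delta$ are attained, because $I_\delta$ is weakly continuous.

\begin{proposition}\label{prop:var}
As $\delta\to0$, we have $\A_\delta\to\PP_0$ and $\Aco_\delta\to\sup_{\eta,\eta'}(\eta\otimes\eta')(G_0)$. If $(\gamma_0,\gamma_1)$ is a weak limit point of optimal semi-couplings for $\CGW_\delta$, then $\sqrt{\gamma_0\gamma_1}$ attains $\PP_0$. The analogous statement holds for optimal pairs for $\CCOT_\delta$.
\end{proposition}

\begin{proof}
The quantity $\A_\delta$ is non-decreasing in $\delta$ and is at least $\PP_0$. Along a subsequence, the optimal overlaps $\eta_\delta$ converge to some $\eta$, and $\eta\le\sqrt{\gamma_0\gamma_1}$ by \eqref{eq:linear}. For $\delta\le\delta'$ we have $\A_\delta\le I_{\delta'}(\eta_\delta,\eta_\delta)$, so $\lim\A_\delta\le I_{\delta'}(\eta,\eta)$. Letting $\delta'\to0$ gives $\lim\A_\delta\le(\eta\otimes\eta)(G_0)$. The proof for pairs is the same.
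\end{proof}

\subsection{Sublevel Sets of Polynomials}

We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}. If $I\subset\R^d$ is a convex body, $\Sigma\subset I$ is measurable, and $P$ is a real polynomial of degree at most $\ell$, then
\begin{equation}\label{eq:remez}
\sup_I|P|\le\Big(\frac{4d\,\vol I}{\vol\Sigma}\Big)^{\ell}\sup_\Sigma|P|.
\end{equation}
In particular, a nonzero affine map $\phi$ on the closed unit ball $\B\subset\R^d$ satisfies
\begin{equation}\label{eq:slab}
\vol\{x\in\B:|\phi(x)|\le s\}\le C_d\,s\big/\sup\nolimits_{\B}|\phi|.
\end{equation}

\section{Piecewise Rigidity in Euclidean Space}\label{sec:euclid}

In this section $X=Y=\B\subset\R^d$, and $C,c$ denote positive constants that depend only on $d$. Rigid motions are allowed to reverse orientation.

\begin{theorem}[Piecewise Rigidity]\label{thm:euclid}
Suppose that $\mu,\nu\le L\vol$. Let $\eta\in\Ov(\mu,\nu)$, $t\ge0$ and $0<\varepsilon<1$. There are disjoint Borel sets $U_1,\dots,U_J\subset\B\times\B$, with $J\le1/\varepsilon$, and rigid motions $T_1,\dots,T_J$ such that
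\[
|y-T_jx|\le CL^7\varepsilon^{-20}\,t\quad\text{on }U_j,
\qquad\text{and}\qquad
(\eta\otimes\eta)\Big(G_t\setminus\bigcup_jU_j\times U_j\Big)\le8\varepsilon.
\]
\end{theorem}

The theorem applies in particular to every coupling of $\mu$ and $\nu$. We prove it in three steps.

\subsection{Approximate Transitivity}

Let $Q(z)=|x|^2-|y|^2$, so that $|Q(z-z')|\le4t$ on $G_t$. Regard $G_t$ as a graph. The first step shows that two neighbors of a common vertex are usually almost adjacent. There is no such implication for an individual triple. We obtain it by adding a third neighbor, lying over the segment that joins the first two.

\begin{lemma}[Transitivity]\label{lem:trans}
Let $\eta,\eta'$ be $L$-regular, let $t,\kappa>0$ and let $0<\sigma<1/2$. Put $U(z')=\{z:(z,z')\in G_t\}$ and
\[
\deg(z')=\eta(U(z')),\qquad
\operatorname{bad}(z')=(\eta\otimes\eta)\{(z_1,z_2)\in U(z')^2:|Q(z_1-z_2)|>\kappa\}.
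\]
Then
\begin{equation}\label{eq:trans}
\int\operatorname{bad}\dd\eta'\le CL\sigma\int\deg\dd\eta'+\frac{CLt}{\sigma^2\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
Call $(z_1,z_2)$ \emph{bad} if $|Q(z_1-z_2)|>\kappa$. Write $x_s=(1-s)x_1+sx_2$ and $y_s=(1-s)y_1+sy_2$ for $0<s<1$.

Fix a bad pair, a number $s\in[\sigma,1-\sigma]$, and a point $z_3=(x_s,y_3)$ with $y_3\in\B$ arbitrary. Stewart's identity states that
\[
(1-s)|x_1-x'|^2+s|x_2-x'|^2=|x_s-x'|^2+s(1-s)|x_1-x_2|^2.
\]
Using it in both factors gives
\begin{multline*}
(1-s)Q(z_1-z')+sQ(z_2-z')-Q(z_3-z')\\
=s(1-s)Q(z_1-z_2)+|y_3-y'|^2-|y_s-y'|^2.
\end{multline*}
The right side is an affine function $\phi$ of $y'$ alone. Its absolute value at $(y_3+y_s)/2\in\B$ exceeds $\sigma\kappa/2$. If $z_1,z_2,z_3\in U(z')$, then $|\phi(y')|\le8t$. Hence \eqref{eq:slab} yields
\begin{equation}\label{eq:triple}
\eta'\{z':z_1,z_2,z_3\in U(z')\}\le\frac{CLt}{\sigma\kappa}.
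\end{equation}

Next we show that a third neighbor is usually available. Disintegrate $\eta$ as $\rho(x)\dd x\,\pi_x(\mathrm dy)$. Choose Borel versions so that $0\le\rho\le L\mathbf 1_\B$ everywhere and every $\pi_x$ is a probability measure on $\B$. For $U=U(z')$, the first marginal of $\eta|_U$ has density
\[
\rho_U(x)=\rho(x)\,\pi_x\{y:(x,y)\in U\}.
\]
Call a pair in $U^2$ \emph{poor} if $\int_0^1\rho_U(x_s)\dd s\le3L\sigma$.

Fix $x_1$ and write $x_2=x_1+re$, with $|e|=1$ and $r\le2$. Let $F(r)=\int_0^r\rho_U(x_1+ue)\dd u$. A poor pair has $F(r)\le6L\sigma$, and
\[
\int_0^2F'(r)\,\mathbf 1_{\{F(r)\le6L\sigma\}}\,r^{d-1}\dd r\le2^{d-1}\cdot6L\sigma .
\]
Integrate over $e$, and then against $\rho_U(x_1)\dd x_1$. This shows that the poor pairs have measure at most $CL\sigma\deg(z')$.

A pair in $U^2$ that is not poor satisfies $\int_\sigma^{1-\sigma}\rho_U(x_s)\dd s\ge L\sigma$, and therefore
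\[
1\le\frac1\sigma\int_\sigma^{1-\sigma}\pi_{x_s}\{y_3:(x_s,y_3)\in U(z')\}\dd s.
\]
Integrate this inequality over the bad pairs in $U(z')^2$ that are not poor, and then against $\eta'$. By Fubini's theorem and \eqref{eq:triple}, the result is at most $CLt/(\sigma^2\kappa)$.
\end{proof}

\subsection{Finding One Rigid Piece}

The second step combines dependent random choice~\cite{Gowers,FS} with the stability of trilateration (cf.~\cite{AJP}).

\begin{proposition}\label{prop:piece}
Let $\eta,\eta'$ be $L$-regular, let $t\ge0$, and suppose that $(\eta\otimes\eta')(G_t)\ge\varepsilon>0$. Then there is a rigid motion $T$ with
\[
\eta\{z:|y-Tx|\le CL^5\varepsilon^{-6}t\}\ge\varepsilon/4.
\]
\end{proposition}

\begin{proof}
First let $t>0$. Put $a=1/(100d^2)$ and $w=\int\deg\dd\eta'\ge\varepsilon$. Choose $\sigma=c\varepsilon/L$ and $\kappa=CL^3\varepsilon^{-4}t$, with constants such that each term on the right of \eqref{eq:trans} is at most $a\varepsilon w/8$. Since $\int\deg^2\dd\eta'\ge w^2\ge\varepsilon w$, we have
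\[
\int\Big(\deg^2-\frac{\operatorname{bad}}a-\frac\varepsilon2\deg\Big)\dd\eta'\ge\frac{\varepsilon w}4>0.
\]
So some $z'$ has $\deg(z')>\varepsilon/2$ and $\operatorname{bad}(z')<a\deg(z')^2$. Let $\pi$ be the normalized restriction of $\eta$ to $U(z')$. Its first marginal is at most $(2L/\varepsilon)\vol$, and a $\pi\otimes\pi$-random pair is bad with probability less than $a$.

Draw $z_0,\dots,z_d$ independently from $\pi$, and consider three events.
\begin{itemize}[leftmargin=*]
\item Some pair $(z_i,z_j)$ is bad. This has probability at most $d^2a$.
\item The points $z$ that form a bad pair with some $z_i$ have $\pi$-measure greater than $1/2$. By Markov's inequality, this has probability at most $2(d+1)a$.
\item Some $x_i$ lies within $h=c\varepsilon/L$ of the affine hull of the others. For small $c$, this has probability at most $1/2$ by \eqref{eq:slab}.
\end{itemize}
Fix an outcome for which none of them occurs. Let $\bX$ and $\bY$ be the matrices with columns $x_i-x_0$ and $y_i-y_0$. The rows of $\bX^{-1}$ are gradients of barycentric coordinates, so $\|\bX^{-1}\|\le\sqrt d/h$.

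Let $z$ form no bad pair with any $z_i$. By polarization,
\[
\langle x_i-x_0,x-x_0\rangle-\langle y_i-y_0,y-y_0\rangle=\tfrac12\big(Q(z_i-z_0)+Q(z-z_0)-Q(z-z_i)\big),
\]
which is at most $3\kappa/2$ in absolute value. This applies in particular to $z=z_j$. With $R=\bY\bX^{-1}$, it follows that
\[
\|R^\top R-\mathrm{Id}\|\le C\kappa/h^2,\qquad |(x-x_0)-R^\top(y-y_0)|\le C\kappa/h.
\]
The polar decomposition gives an orthogonal matrix $O$ with $\|R-O\|\le\|R^\top R-\mathrm{Id}\|$. Set $Tx=y_0+O(x-x_0)$. Then $|y-Tx|\le C\kappa/h^2\le CL^5\varepsilon^{-6}t$ for all such $z$. These points have $\eta$-measure at least $\deg(z')/2\ge\varepsilon/4$.

If $t=0$, apply the above along a sequence $t_n\downarrow0$. The resulting motions are bounded on $\B$, so a subsequence converges uniformly on $\B$ to a motion $T$. Then $\eta\{|y-Tx|\le s\}\ge\varepsilon/4$ for every $s>0$, and hence for $s=0$.
\end{proof}

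\subsection{Assembling the Pieces}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Let $\tilde\eta$ be given by Lemma \ref{lem:overlap}, and put $K=L/\varepsilon$. Let $\kappa=CK^5\varepsilon^{-6}t\ge t$ be the error in Proposition \ref{prop:piece}. If $\kappa>1$, the single piece $\B\times\B$ with $T_1=\mathrm{id}$ suffices. Assume that $\kappa\le1$.

We remove disjoint sets $V_1,V_2,\dots$ one at a time. As long as the remaining part $\eta^{\mathrm{rem}}$ of $\tilde\eta$ satisfies $(\eta^{\mathrm{rem}}\otimes\tilde\eta)(G_t)\ge\varepsilon$, Proposition \ref{prop:piece} supplies a further set $V_i$ and a motion $T_i$ with $\tilde\eta(V_i)\ge\varepsilon/4$ and $|y-T_ix|\le\kappa$ on $V_i$. The process ends after at most $4/\varepsilon$ steps. The pairs in $G_t$ with an endpoint outside $\bigcup V_i$ then have $\tilde\eta\otimes\tilde\eta$-measure at most $2\varepsilon$.

We next bound the interaction of two pieces in terms of $\Delta_{ij}=\sup_\B|T_i-T_j|$. For $(z,z')\in G_t\cap(V_i\times V_j)$, the numbers $|T_ix-T_ix'|=|x-x'|$ and $|T_ix-T_jx'|$ differ by at most $3\kappa$. Thus
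\[
\big|\,|T_ix-T_ix'|^2-|T_ix-T_jx'|^2\big|\le C\kappa.
\]
For fixed $x'$, the expression inside the absolute value is affine in $x$, with gradient of length $2|T_ix'-T_jx'|$. Treat separately the points $x'$ with $|T_ix'-T_jx'|\le s$, and apply \eqref{eq:slab} twice. If $\Delta_{ij}>0$, this gives
\[
(\tilde\eta\otimes\tilde\eta)\big(G_t\cap(V_i\times V_j)\big)\le\inf_{s>0}CK\Big(\frac s{\Delta_{ij}}+\frac\kappa s\Big)\le CK\sqrt{\kappa/\Delta_{ij}}.
\]
Join $i$ and $j$ if $\Delta_{ij}\le\Delta:=CK^2\varepsilon^{-6}\kappa$. Since there are at most $16/\varepsilon^2$ pairs of indices, the constant can be chosen so that those which are not joined contribute at most $\varepsilon$ in total.

Merge the sets $V_i$ along connected components, and choose one of the motions in each component. On a merged set the error is at most
\[
\kappa+4\Delta/\varepsilon\le CK^7\varepsilon^{-13}t=CL^7\varepsilon^{-20}t.
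\]
Discard the merged sets of $\tilde\eta$-measure less than $\varepsilon$. The pairs within them have total measure at most $\varepsilon$, and at most $1/\varepsilon$ sets remain. We have neglected $4\varepsilon$ with respect to $\tilde\eta\otimes\tilde\eta$, and hence at most $8\varepsilon$ with respect to $\eta\otimes\eta$.
\end{proof}

\begin{remark}[Necessity of the hypotheses]
Some polynomial loss is unavoidable. For $d\ge2$ and $t\le\varepsilon^2/2$, the map that multiplies the last coordinate by $1-t/\varepsilon^2$ preserves a fraction at least $c\varepsilon$ of the distances in $\B$ up to $t$. By \eqref{eq:slab}, any piece of measure comparable to $\varepsilon$ has error at least $ct/\varepsilon$.

Absolute continuity cannot simply be dropped either. Exchanging two concentric circles radially preserves all distances from one circle to the other, but agrees with no rigid motion on a set of positive length. This is a case of Ivory's theorem on confocal quadrics.
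\end{remark}

\begin{remark}[Point clouds]
Proposition \ref{prop:piece} also applies to finite data. Let two $t$-separated subsets of $\B$ have $n\ge t^{-d}/L$ points each, with $t\le1$. Suppose that a bijection between them preserves the distances of $\varepsilon n^2$ ordered pairs up to $t$. Spread each point uniformly over a ball of radius $t/2$ and rescale. The proposition then gives one rigid motion that agrees with the bijection, up to $CL^5\varepsilon^{-6}t$, at $\varepsilon n/4$ points or more.
\end{remark}

\section{Rigidity for Riemannian Manifolds}\label{sec:riem}

Let $(M,g_M)$ and $(N,g_N)$ be closed connected smooth Riemannian manifolds of dimensions $m,n\ge1$, with their geodesic distances. Let $D$ be the larger of their diameters.

\begin{mydef}[Cartan Correspondence]
Suppose that $m=n$. Let $\mathcal F$ be the compact manifold of triples $\lambda=(p,q,O)$, where $O:T_pM\to T_qN$ is a linear isometry. The \define{Cartan correspondence} of $\lambda$ and its \define{curvature defect} of order $k$ are
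\[
\Gr(\lambda)=\{(\exp_pv,\exp_qOv):|v|\le D+1\},\qquad
f_k(\lambda)^2=\sum_{j=0}^k\big|\nabla^j\Rm_M(p)-O^*\nabla^j\Rm_N(q)\big|^2.
\]
We write $\mathcal Z\subset\mathcal F$ for the set of triples in which $O$ is the differential of an isometry between neighborhoods of $p$ and $q$.
\end{mydef}

\begin{theorem}[Riemannian Rigidity]\label{thm:riem}
Let $\mu$ and $\nu$ have densities on $M$ and $N$ that are bounded above and bounded away from zero. Let $0<\delta\le1$.
\begin{enumerate}[leftmargin=*]
\item Suppose that $m\ne n$, or that $m=n$ and $f_k$ has no zero for some $k\ge0$. Then
\[
c\delta\le\A_\delta\le\Aco_\delta\le C\delta^a,
\]
where $a>0$ depends only on $m$, $n$ and $k$.
\item Suppose that $M$ and $N$ are real-analytic. If their universal covers are isometric, then $\A_\delta\ge c>0$. Otherwise $\Aco_\delta\le C\delta^a$ for some $a>0$.
\item Suppose that $M$ and $N$ are real-analytic with isometric universal covers. There is $a>0$ with the following property. For every $\eta\in\Ov(\mu,\nu)$, $t\ge0$ and $0<\varepsilon<1$, there are $\lambda_1,\dots,\lambda_J\in\mathcal Z$, with $J\le C\varepsilon^{-C}$, such that the closed $C\varepsilon^{-C}t^a$-neighborhood $U$ of $\bigcup_j\Gr(\lambda_j)$ satisfies
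\[
(\eta\otimes\eta)\big(G_t\setminus(U\times U)\big)\le6\varepsilon.
\]
\end{enumerate}
The constants $c,C$ depend only on $M$, $N$, $\Omega$ and the bounds on the densities.
\end{theorem}

For example, part 1 with $k=0$ applies to a round sphere and a flat torus.

Stewart's identity is no longer available. In its place, we use small simplices to differentiate the relation $\dist_M\approx\dist_N$. Doing this once shows that part of the matching is close to a smooth map. Doing it again, at a coarser scale, shows that this map is almost an isometry.

\begin{convention}
Fix $k\ge0$ and a parameter $K\ge2$. We write $u\lesssim v$ if $u\le CK^{C'}v$, where $C$ depends on $M,N,k$ and $C'$ depends only on $m,n,k$. Coordinates refer to fixed finite atlases whose charts extend to slightly larger domains.
\end{convention}

\subsection{Removing the Cut Locus}

\begin{mydef}[Branch]
A \define{branch} on $M$ consists of coordinate balls $B_M,B_M'$ of radius $\gtrsim1$ and a smooth map $V(x,x')\in T_xM$ on $B_M\times B_M'$ with the following properties.
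\begin{itemize}[leftmargin=*]
\item We have $\exp_xV(x,x')=x'$ and $|V|\le D+1$. The derivatives of $V$ of order at most $k+4$ are $\lesssim1$.
\item The \define{energy} $E=|V|^2/2$ satisfies $\|\partial_x\partial_{x'}E-H\|\le1/(2\|H^{-1}\|)$ for a constant invertible matrix $H$ with $\|H^{-1}\|\lesssim1$.
\end{itemize}
\end{mydef}

The first variation formula gives $\partial_xE=-\langle V,\cdot\rangle$. Reversing the geodesics turns a branch on $B_M\times B_M'$ into a branch on $B_M'\times B_M$ with the same energy.

\begin{lemma}\label{lem:branch}
Let $\eta,\eta'$ be $K$-regular, with $(\eta\otimes\eta')(G_t)\ge1/K$. There are branches $V$ on $M$ and $W$ on $N$, with energies $E$ and $F$, such that the set
\[
\mathcal E=\{(z,z')\in(B_M\times B_N)\times(B_M'\times B_N'):|E(x,x')-F(y,y')|\le Dt\}
\]
satisfies $(\eta\otimes\eta')(\mathcal E)\gtrsim1$.
\end{lemma}

\begin{proof}
Let $\Psi(x,v)=(x,\exp_xv)$. By the area formula, the image under $\Psi$ of
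\[
\{(x,v):|v|\le D,\ |\det\mathrm d_v\exp_x|\le\tau\}
\]
has volume at most $C\tau$. Take $\tau=cK^{-3}$, so that the pairs $(z,z')$ with $(x,x')$ in this image have $\eta\otimes\eta'$-measure at most $1/(4K)$. Every other $(x,x')$ equals $\Psi(x,v)$ for some $(x,v)$ with $|v|=\dist_M(x,x')$ and Jacobian greater than $\tau$.

At such a point $\|\mathrm d\Psi^{-1}\|\lesssim1$, while the derivatives of $\Psi$ are bounded. By the quantitative inverse function theorem, $\Psi$ is injective on a ball of radius $r_1\gtrsim1$ about the point. The image of this ball contains a product of coordinate balls of radius $r_2\gtrsim1$, on which the inverse has derivatives $\lesssim1$. This inverse defines $V$. The matrix $\partial_x\partial_{x'}E=-g_M(x)\,\partial_{x'}V$ has bounded inverse and derivatives $\lesssim1$. Hence $V$ is a branch, after shrinking $r_2$ while keeping $r_2\gtrsim1$.

Choose a $cr_2$-net of the points $(x,v)$ in question. It gives $\lesssim1$ branches. By injectivity, every remaining pair lies in one of these branches with $E(x,x')=\dist_M(x,x')^2/2$. Do the same on $N$. Since $|\dist_M^2-\dist_N^2|/2\le Dt$ on $G_t$, the pigeonhole principle finishes the proof.
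\end{proof}

\subsection{Differentiating a Matching}

Keep the notation of Lemma \ref{lem:branch}, and let $t>0$. The implied constants in the conclusion of the next lemma depend on those in its hypothesis.

\begin{lemma}\label{lem:frames}
Let $\alpha\le\eta$ and $\beta\le\eta'$ satisfy $(\alpha\otimes\beta)(\mathcal E)\gtrsim1$. Suppose that $\alpha$ is concentrated on a Borel set $S\subset B_M\times B_N$, and let $\sqrt t\le r\le1$.

If $m<n$, then $r\gtrsim1$. If $m=n$, there is a compact set $\Sigma\subset B_M$ with $\vol\Sigma\gtrsim1$ and the following property. For every $x_0\in\Sigma$ there are points $z_i=(x_i,y_i)\in S$ for $0\le i\le m$, a linear isometry $O:T_{x_0}M\to T_{y_0}N$, and a Borel set $U\subset B_M'\times B_N'$ with $\beta(U)\gtrsim1$, such that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the matrices $\bX,\bY$ with columns $x_i-x_0$ and $y_i-y_0$ satisfy $\|\bX\|\lesssim r$, $\|\bX^{-1}\|\lesssim1/r$ and $\|\bY\bX^{-1}-O\|\lesssim r$;
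\item $\dist_N\big(y',\exp_{y_0}OV(x_0,x')\big)\lesssim r$ for all $z'\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choosing a simplex.} Partition $\R^m$ into cubes $I$ of side $r$. Let $\alpha_I$ be the restriction of $\alpha$ to $\{x\in I\}$, and let $|\alpha_I|$ be its mass. On tuples $(z_0,\dots,z_m)$, consider the measure
\[
\Pi=\sum_{I:\,|\alpha_I|>0}|\alpha_I|^{-m}\,\alpha_I^{\otimes(m+1)}.
\]
Each of its marginals is $\alpha$. For a tuple, let $U=\{z':(z_i,z')\in\mathcal E\text{ for all }i\}$. With $w=(\alpha\otimes\beta)(\mathcal E)$, H\"older's inequality gives
\[
\int\beta(U)\dd\Pi=\int\sum_I|\alpha_I|\Big(\frac{\alpha_I\{z:(z,z')\in\mathcal E\}}{|\alpha_I|}\Big)^{m+1}\dd\beta(z')\ge w^{m+1}.
\]
So the tuples with $\beta(U)\ge w^{m+1}/2$ have $\Pi$-measure at least $w^{m+1}/2$.

The $hr$-neighborhood of a hyperplane has $\alpha_I$-measure at most $CKhr^m$, and there are at most $Cr^{-m}$ relevant cubes. Hence the tuples in which some $x_i$ lies within $hr$ of the affine hull of the others have $\Pi$-measure at most $CKh$. Take $h=cw^{m+1}/K$. By inner regularity, there is a compact set of tuples in $S^{m+1}$, of $\Pi$-measure $\gtrsim1$, on which
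\[
\beta(U)\gtrsim1,\qquad\|\bX\|\lesssim r,\qquad\|\bX^{-1}\|\lesssim1/r.
\]
Its projection $\Sigma$ to the $x_0$ coordinate has volume $\gtrsim1$, because $\alpha$ is $K$-regular. Fix one of these tuples.

\emph{The image simplex is small.} For $z'\in U$,
\begin{equation}\label{eq:diff}
\big|\big(F(y_i,y')-F(y_0,y')\big)-\big(E(x_i,x')-E(x_0,x')\big)\big|\le2Dt\lesssim r^2.
\end{equation}
In particular, the function $u=F(y_i,\cdot)-F(y_0,\cdot)$ satisfies $|u(y')|\lesssim r$ for $z'\in U$. Suppose that $y_i\ne y_0$. Let $H$ be the matrix of the branch $W$, and put $\xi=H^\top(y_i-y_0)$. By the definition of a branch, $|\nabla u-\xi|\le|\xi|/2$ on the ball $B_N'$. So $u$ increases at rate $\gtrsim|y_i-y_0|$ in the fixed direction of $\xi$. The set where $|u|\lesssim r$ therefore has volume $\lesssim r/|y_i-y_0|$. Since $\beta(U)\gtrsim1$ and $\beta$ is $K$-regular, we conclude that $|y_i-y_0|\lesssim r$.

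\emph{The linear part is an isometry.} Regard $R=\bY\bX^{-1}$ as a map $T_{x_0}M\to T_{y_0}N$, with metric adjoint $R^\dagger$. We have just shown that $\|R\|\lesssim1$. Taylor expansion in \eqref{eq:diff} and the first variation formula give
\[
\big|\langle V(x_0,x'),x_i-x_0\rangle-\langle W(y_0,y'),y_i-y_0\rangle\big|\lesssim r^2\qquad(1\le i\le m).
\]
Since $\|\bX^{-1}\|\lesssim1/r$, it follows that
\begin{equation}\label{eq:VW}
|V(x_0,x')-R^\dagger W(y_0,y')|\lesssim r\qquad\text{for }z'\in U.
\end{equation}
On the other hand, $\big||V|^2-|W|^2\big|\le2Dt$ on $\mathcal E$. So the quadratic form $P(v)=|R^\dagger v|^2-|v|^2$ satisfies $|P|\lesssim r$ at all vectors $W(y_0,y')$ with $z'\in U$.

The Lipschitz map $\exp_{y_0}$ sends $\{v:|v|\le D+1,\ |P(v)|\lesssim r\}$ onto a set that contains $y'$ for every $z'\in U$. Both sets thus have volume $\gtrsim1$. By \eqref{eq:remez}, $\|RR^\dagger-\mathrm{Id}\|\lesssim r$.

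If $m<n$, then $RR^\dagger$ is singular, so $r\gtrsim1$. If $m=n$, the polar decomposition gives a linear isometry $O$ with $\|R-O\|\lesssim r$, which is (a). Then \eqref{eq:VW} gives $|W-OV|\lesssim r$, and applying $\exp_{y_0}$ yields (b).
\end{proof}

\begin{proposition}\label{prop:cartan}
Let $\eta,\eta'$ be $K$-regular, let $t>0$, and suppose that $(\eta\otimes\eta')(G_t)\ge1/K$. Then either $t\gtrsim1$, or $m=n$ and there is $\lambda\in\mathcal F$ with
\[
f_k(\lambda)\lesssim t^{1/(4k+12)},\qquad\eta\{z:\operatorname{dist}(z,\Gr(\lambda))\lesssim t^{1/4}\}\gtrsim1.
\]
\end{proposition}

\begin{proof}
We may assume that $t\le cK^{-C'}$, with $c$ as small and $C'$ as large as the argument requires. Let $\mathcal E$ be given by Lemma \ref{lem:branch}, and let $\alpha$ be the restriction of $\eta$ to $B_M\times B_N$. Let $\beta$ be the restriction of $\eta'$ to the points $z'$ with
\begin{equation}\label{eq:degree}
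\alpha\{z:(z,z')\in\mathcal E\}\ge\tfrac12(\eta\otimes\eta')(\mathcal E).
\end{equation}
Then $(\alpha\otimes\beta)(\mathcal E)\gtrsim1$.

Apply Lemma \ref{lem:frames} with $r=t^{1/2}$. It excludes $m<n$, and exchanging the manifolds excludes $n<m$. It also gives a set $U$ with $\beta(U)\gtrsim1$ and a smooth map
\[
\Phi=\exp_{y_0}\circ\,O\circ V(x_0,\cdot):B_M'\to N,\qquad\dist_N(y',\Phi(x'))\lesssim t^{1/2}\quad\text{on }U.
\]
The derivatives of $\Phi$ of order at most $k+4$ are $\lesssim1$.

By \eqref{eq:degree}, $(\alpha\otimes\beta|_U)(\mathcal E)\gtrsim1$. Apply Lemma \ref{lem:frames} again, to the reversed branches, with $\beta|_U$ as the first measure, $S=U$ and $r=t^{1/4}$. We obtain a set $\Sigma'\subset B_M'$ of volume $\gtrsim1$. For each $x_0'\in\Sigma'$ we obtain points $z_i'\in U$, matrices $\bX',\bY'$, a linear isometry $O'$ and a set $U'$ with $\alpha(U')\gtrsim1$.

Since $z_i'\in U$ and $t^{1/2}=r^2$, Taylor expansion of $\Phi$ gives $\|\bY'-\mathrm d\Phi(x_0')\bX'\|\lesssim r^2$. Together with (a), this shows that, in coordinates,
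\begin{equation}\label{eq:jet}
|\Phi(x_0')-y_0'|+\|\mathrm d\Phi(x_0')-O'\|\lesssim r.
\end{equation}
Hence the tensor $\Theta=\Phi^*g_N-g_M$ satisfies $|\Theta|\lesssim r$ on $\Sigma'$.

Put $\ell=k+2$ and $\rho=r^{1/(\ell+1)}=t^{1/(4k+12)}$. Partition $\R^m$ into cubes of side $\rho$. Those that meet $\partial B_M'$ have total volume at most $C\rho\le\frac12\vol\Sigma'$. So there is a cube $I\subset B_M'$ in which $\Sigma'$ has density $\gtrsim1$.

On $I$, the tensor $\Theta$ differs by $\lesssim\rho^{\ell+1}=r$ from its Taylor polynomial of degree $\ell$ at the center. By \eqref{eq:remez}, this polynomial is $\lesssim r$ on all of $I$. By rescaling, its derivatives of order $j\le\ell$ are $\lesssim r\rho^{-j}$ on $I$. The Taylor remainder obeys the same bounds, so
\[
\|\Phi^*g_N-g_M\|_{C^{k+2}(I)}\lesssim\rho.
\]
Thus $\Phi^*g_N$ is a Riemannian metric on $I$, and $|\nabla^j\Rm_M-\Phi^*\nabla^j\Rm_N|\lesssim\rho$ on $I$ for $j\le k$.

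Choose $x_0'\in\Sigma'\cap I$, and let $\lambda=(x_0',y_0',O')$. By \eqref{eq:jet}, $f_k(\lambda)\lesssim\rho$. By (b), the set $U'$ lies within distance $\lesssim r$ of $\Gr(\lambda)$.
\end{proof}

\subsection{Proof of the Dichotomy}

In the analytic case, $\mathcal F$ and the functions $f_k^2$ are real-analytic. We use three classical facts.
\begin{itemize}[leftmargin=*]
\item A linear isometry between tangent spaces of analytic Riemannian manifolds that matches all the tensors $\nabla^j\Rm$ is the differential of a local isometry. If the manifolds are complete and connected, this extends to an isometry of the universal covers~\cite[Chapter VI, \S\S6--7]{KN}.
\item The ring of analytic functions on a compact real-analytic manifold is Noetherian~\cite{Frisch}.
\item If $f$ is analytic on such a manifold and has a zero, then $\operatorname{dist}(\cdot,f^{-1}(0))\le C|f|^\theta$ for some $\theta>0$. This is \L{}ojasiewicz's inequality~\cite{BM}.
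\end{itemize}
By the first two facts, $\mathcal Z=f_k^{-1}(0)$ for some finite $k$. For $\lambda\in\mathcal Z$, the set $\Gr(\lambda)$ is the projection of part of the graph of an isometry between the universal covers.

\begin{proof}[Proof of Theorem \ref{thm:riem}]
Let $L\ge1$ bound the densities from above.

\emph{Part 1.} Let $\eta$ be an overlap with $(\eta\otimes\eta)(G_t)=5\varepsilon>0$. The measure $\tilde\eta$ of Lemma \ref{lem:overlap} satisfies the hypothesis of Proposition \ref{prop:cartan} with $K=2L/\varepsilon$. If $m=n$, then $f_k$ is bounded below on $\mathcal F$. In every case the proposition therefore gives $t\gtrsim1$, that is, $t\ge c\varepsilon^{C'}$. Hence $\PP_t\le Ct^a$ with $a\in(0,1]$, and \eqref{eq:layer} gives the upper bound.

For the lower bound, take $\eta=\mu\otimes\nu$. Under $\eta\otimes\eta$ the two distances are independent, and their laws have densities bounded below on a common interval. So $\PP_t\ge ct$ for small $t$.

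\emph{Part 2.} If the covers are not isometric, then $m\neq n$ or $\mathcal Z=f_k^{-1}(0)$ is empty, and part 1 applies. If they are isometric, some small ball in $M$ admits a map to $N$ that preserves distances and volume. A small multiple of volume on its graph is an overlap, so $\A_\delta\ge\PP_0>0$.

\emph{Part 3.} Fix $k$ with $\mathcal Z=f_k^{-1}(0)$, and let $K=2L/\varepsilon$. We claim that if $\eta^{\mathrm{rem}}\le\tilde\eta$ and $(\eta^{\mathrm{rem}}\otimes\tilde\eta)(G_t)\ge\varepsilon$, then some $\lambda\in\mathcal Z$ satisfies
\[
\eta^{\mathrm{rem}}\{z:\operatorname{dist}(z,\Gr(\lambda))\lesssim t^a\}\gtrsim1.
\]
If $t\gtrsim1$, any $\lambda\in\mathcal Z$ will do. For smaller $t>0$, combine Proposition \ref{prop:cartan} with \L{}ojasiewicz's inequality for $f_k^2$, using that $\lambda\mapsto\Gr(\lambda)$ is Lipschitz for the Hausdorff distance. The case $t=0$ follows by letting $t\downarrow0$, since $\mathcal Z$ is compact.

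Remove such neighborhoods one at a time. After $\lesssim1$ steps, the remaining measure satisfies $(\eta^{\mathrm{rem}}\otimes\tilde\eta)(G_t)<\varepsilon$. So $G_t\setminus(U\times U)$ has measure at most $2\varepsilon$ for $\tilde\eta\otimes\tilde\eta$, and at most $6\varepsilon$ for $\eta\otimes\eta$.
\end{proof}

\begin{remark}[Surfaces]
For surfaces, the exponent in part 1 cannot exceed $1/2$. Match small discs by geodesic polar coordinates $(r,\varphi)$, as in the azimuthal equidistant projection. For $r$ and $r'$ in disjoint small closed intervals, both distances are smooth, are at least $|r-r'|$, and equal $|r-r'|$ when $\varphi=\varphi'$. They therefore differ by at most $C|\varphi-\varphi'|^2$, so $\PP_t\ge c\sqrt t$. We do not know the true order for a sphere and a flat torus.
\end{remark}

\section{The Fisher--Rao Limit}\label{sec:limit}

In this section, $X$ and $Y$ are either compact subsets of $\R^d$, or closed, connected, simply connected real-analytic Riemannian manifolds. An \emph{isometry} means a rigid motion of $\R^d$ in the first case, and an isometry from $X$ onto $Y$ in the second. Its graph in $X\times Y$ is denoted $\Gr(T)$.

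\begin{mydef}[Multi-Body Affinity]
The \define{multi-body affinity} of $\mu$ and $\nu$ is
\[
\SC(\mu,\nu)=\sup\sum_j\Aff\big((T_j)_\#\mu_j,\nu_j\big)^2.
\]
The supremum is over countable, possibly empty, families of isometries $T_j$ and positive measures with $\sum_j\mu_j\le\mu$ and $\sum_j\nu_j\le\nu$.
\end{mydef}

\begin{theorem}[Fisher--Rao Limit of CGW and CCOT]\label{thm:limit}
Let $\mu,\nu\ll\vol$. Then the supremum defining $\SC$ is attained, and
\[
\lim_{\delta\to0}\frac{\CGW_\delta^2}{4\delta^2}=\lim_{\delta\to0}\frac{\CCOT_\delta^2}{4\delta^2}=\mu(X)^2+\nu(Y)^2-2\,\SC(\mu,\nu).
\]
In the Euclidean case, the following also hold.
\begin{enumerate}[leftmargin=*]
\item For every weak limit point $(\gamma_0,\gamma_1)$ of optimal semi-couplings for $\CGW_\delta$, the measure $\sqrt{\gamma_0\gamma_1}$ is concentrated on the graphs of countably many rigid motions.
\item The same holds for both members of any weak limit point of optimal pairs for $\CCOT_\delta$. Their geometric means give the same mass to each graph.
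\item If the densities are bounded and of bounded variation on $\R^d$, then for $\delta\le1$,
\[
\SC(\mu,\nu)\le\A_\delta\le\Aco_\delta\le\SC(\mu,\nu)+C\delta^{1/24},
\]
with $C$ independent of $\delta$.
\end{enumerate}
\end{theorem}

The proof rests on the following exact form of the rigidity theorems.

\begin{lemma}\label{lem:exact}
For all $\eta,\eta'\in\Ov(\mu,\nu)$,
\[
(\eta\otimes\eta')(G_0)=\sum_T\eta(\Gr T)\,\eta'(\Gr T),\qquad\sum_T\eta(\Gr T)^2\le\SC(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Distinct isometries agree only on a set of volume zero. The intersection of their graphs is therefore null for all semi-couplings and overlaps. In particular, each sum has only countably many nonzero terms.

The marginals of $\bar\eta=(\eta+\eta')/2$ have densities, by Lemma \ref{lem:overlap}. Restrict $\bar\eta$ to the set where both are at most $L$. A constant multiple of this restriction is an overlap of normalized volume measures (on large balls, in the Euclidean case). Apply Theorem \ref{thm:euclid} after a dilation, or part 3 of Theorem \ref{thm:riem}, with $t=0$. If the manifolds are not isometric, use part 2 instead, which gives $\PP_0=0$. Let $\varepsilon\to0$ and $L\to\infty$. It follows that almost every pair in $G_0$ lies in $\Gr T\times\Gr T'$, with $T,T'$ in a fixed countable set.

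Let $T\ne T'$. A pair in $G_0\cap(\Gr T\times\Gr T')$ satisfies $\dist(x,x')=\dist(x,x'')$, where $x''=T^{-1}T'x'$. For almost every $x'$ we have $x''\ne x'$, and then the set of such $x$ has volume zero. Indeed, at almost every point of this set the functions $\dist(\cdot,x')^2/2$ and $\dist(\cdot,x'')^2/2$ are smooth and have the same gradient $v$. This would force $x'=\exp_x(-v)=x''$. So only the sets $\Gr T\times\Gr T\subset G_0$ contribute, which proves the identity.

For the inequality, let $\eta\le\sqrt{\gamma_0\gamma_1}$. Let $\mu_T$ be the first marginal of $\gamma_0|_{\Gr T}$, and let $\nu_T$ be the second marginal of $\gamma_1|_{\Gr T}$. These form an admissible family, and $\eta(\Gr T)\le\Aff(T_\#\mu_T,\nu_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Take an admissible family $(T_j,\mu_j,\nu_j)$. Restricting $\mu_j$ to $T_j^{-1}Y$ and $\nu_j$ to $T_jX$ does not change the affinities. Let $\eta_j$ be the geometric mean of $(\mathrm{id},T_j)_\#\mu_j$ and $(T_j^{-1},\mathrm{id})_\#\nu_j$. It is carried by $\Gr T_j$ and has mass $\Aff((T_j)_\#\mu_j,\nu_j)$. By \eqref{eq:linear}, $\sum_j\eta_j$ is an overlap, the unused parts of $\mu$ and $\nu$ being placed arbitrarily. Hence $\PP_0\ge\SC$.

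Conversely, Lemma \ref{lem:exact} and the Cauchy--Schwarz inequality give $(\eta\otimes\eta')(G_0)\le\SC$ for all overlaps. Proposition \ref{prop:var} now identifies both limits. The family $(T,\mu_T,\nu_T)$ associated with an optimal overlap attains $\SC$.

\emph{Part 1.} By Proposition \ref{prop:var}, $\eta=\sqrt{\gamma_0\gamma_1}$ is optimal. Suppose that it has mass outside the graphs that it charges. Then $\mu-\sum\mu_T$ and $\nu-\sum\nu_T$, with sums over these graphs, have nonzero densities $u$ and $v$. Since $\iint\sqrt{u(x)v(x+h)}\dd x\dd h>0$, some translation gives them positive affinity. Adding this piece to the optimal family would give a value larger than $\SC$.

\emph{Part 2.} The two limiting overlaps satisfy $\sum_T\eta(\Gr T)\eta'(\Gr T)=\SC$, while each sum of squares is at most $\SC$. So $\eta(\Gr T)=\eta'(\Gr T)$ for every $T$, and both overlaps attain $\PP_0$. The argument of part 1 applies to each.

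\emph{Part 3.} After a dilation, assume that $X,Y\subset\B$. Put $\varepsilon=\delta^{1/24}$ and $t=\delta/\varepsilon$, and assume that $\delta$ is small. Let $\eta,\eta'$ attain $\Aco_\delta$. Apply Theorem \ref{thm:euclid} to their average. It gives sets $U_j$ on which $|y-T_jx|\le\kappa:=C\varepsilon^3$. Since $\Omega(s)\le C/s$,
\[
\Aco_\delta\le(\eta\otimes\eta')(G_t)+C\varepsilon\le\sum_j\eta(U_j)\eta'(U_j)+C\varepsilon.
\]
By Cauchy--Schwarz, it suffices to prove that $\sum_j\eta(U_j)^2\le\SC+C\varepsilon$; the same bound will then hold for $\eta'$.

Let $\eta\le\sqrt{\gamma_0\gamma_1}$. Let $\mu_j$ be the first marginal of $\gamma_0|_{U_j}$, and let $\nu_j$ be the second marginal of $\gamma_1|_{U_j}$. Let $\psi$ be the centered Gaussian density with covariance $s^2\mathrm{Id}$, where $s=\varepsilon^2$. By rotation invariance and Cauchy--Schwarz,
\begin{align*}
\Aff\big((T_j)_\#(\mu_j*\psi),\nu_j*\psi\big)
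&\ge\int_{U_j}\int_{\R^d}\sqrt{\psi(u-T_jx)\psi(u-y)}\dd u\dd\eta(z)\\
&\ge e^{-\kappa^2/(8s^2)}\,\eta(U_j).
\end{align*}
Hence $\sum_j\eta(U_j)^2\le\SC(\mu*\psi,\nu*\psi)+C\varepsilon^2$.

It remains to remove the smoothing. Let $\rho,\rho'$ be probability densities. A decomposition $(\theta_j\rho')_j$, with $\sum\theta_j\le1$, induces the decomposition $(\theta_j\rho)_j$. By Cauchy--Schwarz, the corresponding affinities change by at most
\[
\sum_j\big\|\sqrt{\theta_j}\,(\sqrt\rho-\sqrt{\rho'})\big\|_2\,\nu_j(\R^d)^{1/2}\le\|\rho-\rho'\|_1^{1/2}
\]
in total. Each affinity is at most $1$, so $\SC$ changes by at most $2\|\rho-\rho'\|_1^{1/2}$. Bounded variation gives $\|\rho-\rho*\psi\|_1\le Cs=C\varepsilon^2$. Applying this in each argument of $\SC$ completes the proof.
\end{proof}

\begin{remark}
Suppose that $X=Y$ is a manifold as above with trivial isometry group. Then $\SC=\Aff(\mu,\nu)^2$, and $\CGW_\delta/(2\delta)$ converges to the Hellinger distance between $\mu\otimes\mu$ and $\nu\otimes\nu$. This is the direct analogue of the classical Fisher--Rao limit.

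The limit formula and parts 1 and 2 also hold for the squared distance kernels used in the experiments of~\cite[Section 6.2]{AHN}. Indeed, the proof of Proposition \ref{prop:var} works for any continuous kernels, and squaring does not change $G_0$.
\end{remark}

\section{Sharp Rates for Unequal Dimensions}\label{sec:dim}

For Euclidean spaces of different dimensions, the affinity tends to zero, and we can determine its exact order.

\begin{theorem}[Sharp Rates]\label{thm:dim}
Let $1\le m<n$. Let $\mu$ and $\nu$ have bounded, compactly supported densities on $\R^m$ and $\R^n$, each bounded away from zero on some ball. Then, as $\delta\to0$,
\[
\A_\delta\asymp\Aco_\delta\asymp
\begin{cases}
\delta^{1/2},&n-m=1,\\
\delta\log(1/\delta),&n-m=2,\\
\delta,&n-m\ge3.
\end{cases}
\]
\end{theorem}

When $n-m\ge3$, no matching beats the independent coupling by more than a constant factor.

After a common dilation, we may assume that both supports lie in the unit balls. As before, $Q(z)=|x|^2-|y|^2$. The upper bound uses the Fourier method for distance problems (see~\cite{Mattila}), together with the $L^2$ bound on overlaps in Lemma \ref{lem:overlap}.

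\begin{lemma}\label{lem:osc}
For every overlap $\eta$, the function $\Lambda(\theta)=\iint e^{i\theta Q(z-z')}\dd\eta\dd\eta$ satisfies
\[
|\Lambda(\theta)|\le C\min\big(1,|\theta|^{-(n-m)/2}\big),
\]
with $C$ independent of $\eta$.
\end{lemma}

\begin{proof}
It suffices to treat $\theta\ge1$. Let $\chi\in C_c^\infty((-\pi,\pi)^m)$ equal $1$ on the unit ball. Expanding in a Fourier series in $x'$ gives, for $|x|,|x'|\le1$,
\[
e^{-2i\theta x\cdot x'}=\sum_{j\in\mathbb Z^m}a_j(x)e^{ij\cdot x'},\qquad a_j(x)=(2\pi)^{-m}\widehat\chi(j+2\theta x),
\]
with absolute and uniform convergence. Since $\mu$ has bounded density, $\|a_j\|_{L^2(\mu)}\le C\theta^{-m/2}$ for all $j$. For $|j|>4\theta$ we also have $|a_j|\le C|j|^{-m-1}$ on the unit ball. Hence $\sum_j\|a_j\|_{L^2(\mu)}\le C\theta^{m/2}$.

Let $u_j$ and $v_j$ be the second marginals of the complex measures $a_j(x)e^{i\theta Q(z)}\eta$ and $e^{ij\cdot x}e^{i\theta Q(z)}\eta$. By part 2 of Lemma \ref{lem:overlap} and duality, they are functions in $L^2(\R^n)$ with $\|u_j\|_2\le C\|a_j\|_{L^2(\mu)}$ and $\|v_j\|_2\le C$. Now $Q(z-z')=Q(z)+Q(z')-2x\cdot x'+2y\cdot y'$. So Plancherel's theorem gives
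\[
|\Lambda(\theta)|\le\sum_j\Big|\iint e^{2i\theta y\cdot y'}u_j(y)v_j(y')\dd y\dd y'\Big|\le C\theta^{-n/2}\sum_j\|u_j\|_2\|v_j\|_2\le C\theta^{(m-n)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
\emph{Upper bounds.} We have $|Q(z-z')|\le4t$ on $G_t$. The Fej\'er kernel
\[
4t\int_{|\theta|\le1/(4t)}(1-4t|\theta|)e^{i\theta u}\dd\theta=\Big(\frac{\sin(u/8t)}{u/8t}\Big)^2
\]
is nonnegative, and it is at least $1/2$ for $|u|\le4t$. Lemma \ref{lem:osc} therefore gives
\[
\PP_t\le C\phi(t),\qquad\phi(t)=t\int_0^{1/t}\min\big(1,\theta^{-(n-m)/2}\big)\dd\theta.
\]
The function $\phi$ has the three orders in the statement, and $\phi(st)\le\max(1,s)\phi(t)$. By \eqref{eq:layer}, $\Aco_\delta\le C\phi(\delta)$.

\emph{Lower bounds.} By \eqref{eq:layer}, it suffices to show that $\PP_t\ge c\phi(t)$ for small $t$. After translations, both densities are bounded below on the balls of some radius $2b$ about the origin. By Lemma \ref{lem:overlap}, any measure on the product of these balls with bounded marginal densities is a constant multiple of an overlap.

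If $n-m\ge3$, take the product of Lebesgue measures. The two distances are independent, with densities bounded below on a common interval. So $\PP_t\ge ct$.

If $n-m=1$, write $y=(u,w)\in\R^m\times\R$, with $|u|,|w|\le b$. Transport Lebesgue measure on this set by the map $x=u$. Then $Q(z-z')=-(w-w')^2$. All pairs with $|u-u'|\ge b$ and $|w-w'|\le\sqrt{bt}$ belong to $G_t$, so $\PP_t\ge c\sqrt t$.

If $n-m=2$, use polar coordinates with a signed radius:
\[
y=(u,\rho\cos\varphi,\rho\sin\varphi,w),\qquad u\in\R^{m-1},\quad|u|,|w|\le b,\quad\tfrac b2\le|\rho|\le b,\quad0\le\varphi\le1.
\]
Transport Lebesgue measure on this set by the map $x=(u,\rho)$. The image measure has bounded density. When $\rho\rho'<0$, we have $|x-x'|\ge b$ and
\[
Q(z-z')=\xi^2-\zeta^2,\qquad\xi=2\sqrt{|\rho\rho'|}\,\sin\frac{\varphi-\varphi'}2,\quad\zeta=w-w'.
\]
Conditionally on $u,u',\rho,\rho'$, the pair $(\xi,\zeta)$ has a density bounded below on a fixed square about the origin. The part of this square where $|\xi^2-\zeta^2|\le bt$ has area at least $ct\log(1/t)$, and the corresponding pairs lie in $G_t$. Hence $\PP_t\ge ct\log(1/t)$.
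\end{proof}

\end{document}
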